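# A Short Convergence Proof for Heuristic Search on Generalized Stochastic Shortest Path MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

FRET is a heuristic search framework for generalized stochastic shortest path (GSSP) MDPs. Kolobov, Mausam, Weld, and Geffner (2011) introduced it and outlined a proof that it converges to the optimal value function from any admissible heuristic.

We give a short, complete proof. It rests on one inequality: the best exit of a trap is worth strictly less than the trap's highest-valued state. Hence no trap is found twice, and FRET halts after finitely many rounds. The proof needs no quotient MDP, no SSP theory, and no consistency assumption on the heuristic.

Like the original outline, it assumes that a discovered trap continues to be updated as a unit. A three-state example shows that the theorem fails if this is omitted, as it is in the original pseudocode.

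## Introduction

Optimal heuristic search for MDPs was developed for stochastic shortest path (SSP) problems, where the Bellman equation has a single solution (Hansen and Zilberstein 2001; Bonet and Geffner 2003). GSSPs also permit 0-reward cycles, on which Bellman backups can stall above the optimal value function $V^*$. FRET (Find, Revise, Eliminate Traps) detects such regions, called *traps*, and lowers each to the value of its best exit. The main theorem of Kolobov et al. (2011, Theorem 2) is that this recovers $V^*$ from every admissible heuristic.

The original outline shows that movement inside a trap is free, deduces that its states share one optimal value, and merges them. It then identifies the limit of a decreasing sequence of value functions with $V^*$. Later treatments of FRET include those of Kolobov (2013), Steinmetz, Hoffmann, and Buffet (2016), and Klauck (2022), and merging is also used in verification (Brázdil et al. 2014). Merging gives termination by counting, but one must show that the quotient preserves values and that its policies lift to the original MDP.

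A second line of work leaves the model intact. *Deflation* applies best-exit bounds to end components (Kelmendi et al. 2018; Křetínský, Meggendorfer, and Weininger 2023). Recent proofs for related operators show that $V^*$ is a fixed point, then exclude other fixed points by examining the states of largest error (Phalakarn, Tsai, and Hasuo 2025; Heck et al. 2026). The total-reward results in this line assume nonnegative rewards, whereas GSSPs mix signs and have states of value $-\infty$.

We combine termination by counting, from the first line of work, with exit bounds in the unmodified model, from the second. Neither the quotient nor the fixed-point analysis is then needed. Our contributions are as follows:

- We prove FRET's convergence on all GSSPs and for all admissible heuristics. The proof does not use free movement in traps, equality of values in traps, the Bellman equation for $V^*$, or the prior existence of an optimal policy.
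- We verify that the result covers the implementation that physically collapses traps.
- We settle the case in which traps are forgotten. The algorithm can then converge to a wrong value at the start state, although it remains correct if run on the whole state space.

## Background

**MDPs.** An MDP $\langle \mathcal S,\mathcal A,\mathcal T,\mathcal R,\mathcal G,s_0\rangle$ has finite sets of states and actions, transition probabilities $\mathcal T(s,a,s')$, real rewards $\mathcal R(s,a)$, goals $\mathcal G$, and a start state $s_0$. Goals are absorbing and yield no reward. We discard the states that no policy can reach from $s_0$. Policies are stationary and may be randomized. A policy is *proper at* $s$ if it reaches a goal from $s$ with probability 1.

We need one elementary property of Markov chains.

**Fact.** *If every state of a finite Markov chain has a path to a set $Y$, then the chain hits $Y$ with probability 1 and in finite expected time.*

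Indeed, for some $n$ and $p>0$, the chain hits $Y$ within $n$ steps with probability at least $p$ from every state. It therefore avoids $Y$ for $kn$ steps with probability at most $(1-p)^k$.

In particular, $V^\pi(s)=\mathbb E^\pi_s\left[\sum_{t\ge 0}\mathcal R(S_t,A_t)\right]$ converges absolutely when $\pi$ is proper at $s$. Define
$$V^*(s)=\sup\{V^\pi(s):\pi\text{ is proper at }s\},$$
with $\sup\emptyset=\max\emptyset=-\infty$.

**GSSPs.** The MDP is a *GSSP* if:

1. Some policy is proper at $s_0$. Thus $V^*(s_0)>-\infty$.
2. $\mathbb E^\pi_s\left[\sum_{t\ge0}\max\{0,\mathcal R(S_t,A_t)\}\right]<\infty$ for every policy $\pi$ and state $s$.

**Value Functions.** A value function is a map $V:\mathcal S\to\mathbb R\cup\{-\infty\}$ that vanishes on goals. It is *admissible* if $V\ge V^*$. Let
$$Q^V(s,a)=\mathcal R(s,a)+\sum_{s'}\mathcal T(s,a,s')V(s'),\qquad \mathscr BV(s)=\max_a Q^V(s,a).$$
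The sum ranges over the *successors* of $(s,a)$, the states with $\mathcal T(s,a,s')>0$. Both expressions are monotone and continuous in $V$, including at $-\infty$. A pair $(s,a)$ is *greedy* if $Q^V(s,a)=\mathscr BV(s)$.

## The FRET Framework

**Definition.** A *greedy edge* joins $s$ to a successor of a greedy pair $(s,a)$. The *greedy graph* $G^V$ consists of the states reachable from $s_0$ along greedy edges, together with those edges.

**Definition.** A *trap* of $V$ is a nonempty, goal-free set of states that is strongly connected by greedy edges and that no greedy edge leaves.

**Definition.** For a set $C$ and a state $s\in C$, the pair $(s,a)$ is *internal* to $C$ if all its successors lie in $C$, and is an *exit* of $C$ otherwise. The *exit value* of $C$ is
$$\mathscr E_CV=\max\{Q^V(s,a):(s,a)\text{ is an exit of }C\}.$$

A trap without exits has exit value $-\infty$, so we need not distinguish permanent from transient traps.

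FRET stores the traps it finds and changes values through two kinds of *revision*:
$$V(s)\leftarrow\mathscr BV(s),\qquad\qquad V(s)\leftarrow\mathscr E_CV\quad\text{for a stored trap }C\ni s.$$
Several revisions may be made simultaneously. Applied at all states of $C$, the second kind is the joint backup of a discovered trap used in the proof outline of Kolobov et al.

**Definition.** $V$ is *settled* if $V\le\mathscr BV$ on $G^V$, and $V\le\mathscr E_CV$ on every stored trap $C$ contained in $G^V$.

**Algorithm 1: FRET**

1. Start with an admissible $V=V_0$ and no stored traps.
2. *Find-and-Revise (F&R).* Apply revisions, passing to pointwise limits as needed, until $V$ is settled.
3. *Eliminate Traps (ET).* If $G^V$ contains traps, store them, simultaneously set $V\leftarrow\mathscr E_CV$ on each such trap $C$, and go to step 2.
4. *Extract a policy.* Mark the goals. While possible, choose an unmarked $s\in G^V$ and a greedy pair $(s,a)$ with a marked successor, set $\pi(s)=a$, and mark $s$.

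As in the original paper, F&R is idealized as running to convergence; we do not analyze finite stopping tolerances. Being settled asks for inequalities only, so any fixed point of the revisions on $G^V$ qualifies. Lemma 4 shows that step 2 can always be completed. The original algorithm stops when ET changes nothing, which Lemma 1(b) will show to be the same as the test in step 3.

## FRET Convergence Proof

We show that revisions keep $V$ above $V^*$, that a settled function with no trap in its greedy graph lies below $V^*$ there, and that traps cannot recur. Part (a) of the first lemma is the opening observation of the original proof sketch, and is the only part of that sketch we need.

**Lemma 1.** *Let $C$ be a trap of $V$.*

*(a) Every pair internal to $C$ has reward at most 0.*

*(b) If $V$ is finite on $C$, then $\mathscr E_CV<\max_{s\in C}V(s)$.*

*Proof.* (a) Let $(s,a)$ be internal. Play $a$ at $s$, and at every other state of $C$ play a greedy action that begins a shortest greedy path to $s$. Started at $s$, this policy stays in $C$ and, by the Fact, returns to $s$ infinitely often with probability 1. GSSP condition 2 forces $\mathcal R(s,a)\le0$.

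(b) Let $m=\max_C V$. Greedy pairs at states of $C$ are internal, so (a) gives $\mathscr BV\le m$ on $C$. Exits are not greedy, so their Q-values are strictly below $m$. $\square$

The conclusion of (a) concerns only the set $C$, so it remains true after $V$ changes.

**Lemma 2.** *Revisions preserve admissibility.*

*Proof.* Let $V$ be admissible and let $\pi$ be proper at $s$. Then $\pi$ is proper at every state it can reach from $s$, so $V^\pi\le V$ at those states. Conditioning on the first step gives $V^\pi(s)\le\mathscr BV(s)$.

Now let $s$ lie in a stored trap $C$. Since $C$ has no goal, the first time $\tau$ at which $\pi$ plays an exit of $C$ is finite with probability 1. All earlier pairs are internal and earn at most 0 by Lemma 1(a). By the Markov property,
$$V^\pi(s)\le\mathbb E^\pi_s\big[\mathcal R(S_\tau,A_\tau)+V^\pi(S_{\tau+1})\big]\le\mathbb E^\pi_s\big[Q^V(S_\tau,A_\tau)\big]\le\mathscr E_CV.$$
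Taking the supremum over $\pi$ shows that either revision assigns at least $V^*(s)$. $\square$

The next lemma is the usual comparison argument for proper policies (cf. Bertsekas and Tsitsiklis 1991).

**Lemma 3.** *Let $X$ be a set of states that no greedy edge leaves and that contains no trap. Suppose $-\infty<V\le\mathscr BV$ on $X$. Then step 4, applied to $X$, yields a policy $\pi$ that is proper on $X$ and satisfies $V\le V^\pi$ there.*

*Proof.* Every state of $X$ has a greedy path to a strongly connected component that no greedy edge leaves. That component is not a trap, so it contains a goal. Hence step 4 marks all of $X$, and under $\pi$ every state of $X$ has a path to a goal. By the Fact, $\pi$ is proper on $X$.

Iterating $V(s)\le Q^V(s,\pi(s))$ gives
$$V(s)\le\mathbb E^\pi_s\Big[\sum_{t<n}\mathcal R(S_t,A_t)+V(S_n)\Big].$$
Since $V$ is bounded on $X$ and vanishes on goals, the right side tends to $V^\pi(s)$. $\square$

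To see that F&R can be completed, we use a growing set of states in the manner of LAO* (Hansen and Zilberstein 2001).

**Lemma 4.** *From any $V$, F&R can reach a settled function using at most $|\mathcal S|$ passages to the limit.*

*Proof.* Start with $X=\{s_0\}$. Sweep repeatedly through the revisions available at states of $X$, performing those that lower a value. The values never increase, so they converge in $\mathbb R\cup\{-\infty\}$. By continuity, no revision lowers the limit $V$ at a state of $X$. If $X$ contains all states of $G^V$, then $V$ is settled. Otherwise add those states to $X$ and repeat. $\square$

The main theorem does not depend on this particular schedule.

**Theorem 5.** *On a GSSP with admissible $V_0$, however F&R reaches its settled functions, FRET halts after finitely many rounds. The extracted policy $\pi$ is proper at every state of the final greedy graph, and $V=V^\pi=V^*$ on that graph. In particular, $\pi$ is optimal from $s_0$.*

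*Proof.* Revisions (Lemma 2) and pointwise limits preserve admissibility, so $V\ge V^*$ throughout. Hence $V(s_0)$ is finite. When $V$ is settled, finiteness spreads to all of $G^V$, since $-\infty<V(s)\le Q^V(s,a)$ forces every successor of a greedy pair $(s,a)$ to have finite value.

A trap $C$ found by ET therefore satisfies $\mathscr E_CV<\max_CV$, by Lemma 1(b). If $C$ were already stored, this would contradict $V$ being settled. So every round but the last stores a new subset of $\mathcal S$, and FRET halts.

At that point $G^V$ contains no trap, and Lemma 3 gives $V^*\le V\le V^\pi\le V^*$ on $G^V$. $\square$

As always in heuristic search, optimality holds on the greedy graph, while states that are never examined keep their heuristic values.

## Other Versions of FRET

The proof of the main theorem is complete. This section treats the other ways to read the description of FRET by Kolobov et al. Only here do we need free movement in traps. The proof is a maximum principle, of the kind Phalakarn, Tsai, and Hasuo (2025) call maximality inheritance.

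**Lemma 6.** *If $C$ is a trap of $V$ and $-\infty<V\le\mathscr BV$ on $C$, then $V$ is constant on $C$ and all greedy pairs at states of $C$ have reward 0.*

*Proof.* Let $s$ attain $m=\max_CV$ and let $(s,a)$ be greedy. By Lemma 1(a),
$$m\le Q^V(s,a)\le\mathcal R(s,a)+m\le m.$$
So $\mathcal R(s,a)=0$ and every successor also attains $m$. Strong connectivity extends this to all of $C$. $\square$

Lemma 1 of Kolobov et al. asserts reward 0 for all internal pairs. The restriction to greedy pairs is necessary, since a costly self-loop can be added to any trap with finite values.

**Collapsing Traps.** An implementation may replace each maximal stored trap by one state whose actions are the trap's exits. F&R then runs until the Bellman equation of this quotient holds on its greedy graph. ET collapses the traps of that graph and backs them up.

**Theorem 7.** *Read on the original states, every such run is a run of Algorithm 1. Hence Theorem 5 applies, and the run has at most $2|\mathcal S|$ rounds.*

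*Proof.* We use induction on rounds. Backing up a collapsed set $D$ is the revision $V\leftarrow\mathscr E_DV$ on $D$, so $V$ stays admissible. When F&R finishes, $V$ is finite on the quotient's greedy graph, as in Theorem 5.

Let $D$ be a collapsed set in that graph, so that $V=\mathscr E_DV$ on $D$. Its internal pairs have reward at most 0. By Lemma 6, applied when $D$ was found, those of reward 0 occur at every state of $D$ and strongly connect it. Thus $V=\mathscr BV$ on $D$, and its greedy pairs are exactly its 0-reward internal pairs and its best exits.

It follows that $G^V$ is the quotient's greedy graph with each $D$ expanded into a strongly connected set. The traps of the two graphs therefore correspond. A stored trap $C\subsetneq D$ has a 0-reward internal pair of $D$ among its exits, so $V\le\mathscr E_CV$ on $C$. Hence $V$ is settled, and the two ET steps agree.

Finally, the stored traps are distinct, and any two are nested or disjoint. There are at most $2|\mathcal S|-1$ such sets. $\square$

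**Forgetting Traps.** The pseudocode of Kolobov et al. stores nothing and uses only Bellman backups in F&R. Joint updating of known traps is presented there as an optimization. In fact, it cannot simply be left out.

**Theorem 8.** *If traps are not stored, FRET can converge to a value different from $V^*(s_0)$, even on a three-state GSSP with an admissible $V_0$ satisfying $V_0=\mathscr BV_0$.*

*Proof.* Take states $s_0$ and $u$ and a goal $g$, with the following actions.

| State | Action | Reward | Outcome |
|---|---|---|---|
| $s_0$ | wait | $0$ | $s_0$ |
| $s_0$ | go | $0$ | $s_0$ or $u$, each with probability $1/2$ |
| $u$ | wait | $0$ | $u$ |
| $u$ | go | $-1$ | $g$ |

This is a GSSP with $V^*(s_0)=V^*(u)=-1$. Let $V_0(s_0)=1$ and $V_0(u)=0$.

Whenever $V(s_0)=x>0$ and $V(u)=0$, we have $V=\mathscr BV$ everywhere, so F&R changes nothing. Only *wait* is greedy at $s_0$, so $G^V$ is the single trap $\{s_0\}$, and ET replaces $x$ by $x/2$. After $i$ rounds, $V(s_0)=2^{-i}$, which tends to $0\ne-1$. $\square$

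The exit never becomes greedy, so the trap $\{u\}$ is never seen. If $\{s_0\}$ is stored, F&R drives $V(s_0)$ to 0, the action *go* becomes greedy, and $\{u\}$ is found.

**Sweeping the Whole State Space.** Forgetting is harmless if both steps examine all states, as in the trap-escaping value iteration of Kolobov, Mausam, and Weld (2012). The proof is a limit argument of the kind used for deflation.

**Theorem 9.** *Let $V_0$ be admissible on a GSSP. Suppose F&R turns $V_i$, by Bellman backups and limits, into $V_i'$ with $V_i'=\mathscr BV_i'$ on all of $\mathcal S$. Let $V_{i+1}$ equal $\mathscr E_CV_i'$ on every trap $C$ of $V_i'$, whether or not it lies in the greedy graph, and equal $V_i'$ elsewhere. Then $V_i\to V^*$ on all of $\mathcal S$.*

*Proof.* All iterates are admissible, by the argument of Lemma 2. On a trap, $V_i'$ is either identically $-\infty$ or finite, and in the latter case it is constant by Lemma 6. Hence $V_{i+1}\le V_i'$.

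Moreover, $\mathscr BV_{i+1}\le V_{i+1}$. For pairs internal to a trap this follows from Lemma 1(a), and for all other pairs from $Q^{V_{i+1}}\le Q^{V_i'}$. Further backups therefore stay below $V_{i+1}$. So $V_0'\ge V_1\ge V_1'\ge\cdots$ converges to some $W=\mathscr BW\ge V^*$.

Suppose $W$ has a trap $C$ on which it is finite. By Lemma 6, the $W$-greedy pairs at states of $C$ have reward 0. Since $V_i'\ge\mathscr BV_i'$, these pairs lead from a minimizer of $V_i'$ on $C$ only to minimizers. Thus $V_i'$ is constant on $C$, and these pairs are $V_i'$-greedy. By continuity, for large $i$ no other pair at a state of $C$ is $V_i'$-greedy.

For large $i$, then, $C$ is a trap of $V_i'$ and $V_{i+1}=\mathscr E_CV_i'$ on $C$. In the limit $W=\mathscr E_CW$ on $C$, contradicting Lemma 1(b).

Lemma 3 now applies to $X=\{s:W(s)>-\infty\}$ and gives $W\le V^*$ on $X$. Outside $X$ this inequality is trivial. $\square$

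## Conclusion

FRET's convergence on GSSPs follows from three observations: exit values are upper bounds, a settled function with no trap in its greedy graph is a lower bound there, and a set whose exit bound already holds cannot be a trap. Collapsing is one way to enforce the exit bounds, but the proof does not depend on it. What a search rooted at the start state cannot safely do is forget those bounds between rounds.

## References

Bertsekas, D. P., and Tsitsiklis, J. N. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Bonet, B., and Geffner, H. 2003. Faster heuristic search algorithms for planning with uncertainty and full feedback. In *IJCAI*, 1233–1238.

Brázdil, T.; Chatterjee, K.; Chmelík, M.; Forejt, V.; Křetínský, J.; Kwiatkowska, M.; Parker, D.; and Ujma, M. 2014. Verification of Markov decision processes using learning algorithms. In *ATVA*. arXiv:1402.2967.

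Hansen, E., and Zilberstein, S. 2001. LAO*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence* 129(1–2):35–62.

Heck, L.; Phalakarn, K.; Tsai, Y. C.; Akshay, S.; and Junges, S. 2026. Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599.

Kelmendi, E.; Krämer, J.; Křetínský, J.; and Weininger, M. 2018. Value iteration for simple stochastic games: Stopping criterion and learning algorithm. In *CAV*. arXiv:1804.04901.

Klauck, M. 2022. *On the Connection of Probabilistic Model Checking, Planning, and Learning for System Verification*. Dissertation, Saarland University.

Kolobov, A. 2013. *Scalable Methods and Expressive Models for Planning Under Uncertainty*. Dissertation, University of Washington.

Kolobov, A.; Mausam; and Weld, D. S. 2012. A theory of goal-oriented MDPs with dead ends. In *UAI*. arXiv:1210.4875.

Kolobov, A.; Mausam; Weld, D. S.; and Geffner, H. 2011. Heuristic search for generalized stochastic shortest path MDPs. In *ICAPS*. doi:10.1609/icaps.v21i1.13452.

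Křetínský, J.; Meggendorfer, T.; and Weininger, M. 2023. Stopping criteria for value iteration on stochastic games with quantitative objectives. In *LICS*. arXiv:2304.09930.

Phalakarn, K.; Tsai, Y. C.; and Hasuo, I. 2025. Widest path games and maximality inheritance in bounded value iteration for stochastic games. arXiv:2508.06088.

Steinmetz, M.; Hoffmann, J.; and Buffet, O. 2016. Goal probability analysis in MDP probabilistic planning: Exploring and enhancing the state of the art. *Journal of Artificial Intelligence Research* 57:229–271.
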